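# One Comparator Suffices: A Short Proof of the Fully Adaptive Dynamic Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zhao and Zhou [2020] showed that an ensemble of optimistic mirror descent learners has dynamic regret $O\big(\sqrt{1+D_T}+\min\{\sqrt{(1+D_T)(1+C_T)},\,((1+D_T)TV_T)^{1/3}\}\big)$. Here $D_T$ is the error of the gradient predictions, $C_T$ is the path-length of the minimizers, and $V_T$ is the temporal variability of the losses. Their proof, like its later streamlined version, treats the two terms of the minimum separately. It cuts time into blocks, tunes an integer block length, and distinguishes cases according to its size. We prove the same theorem, for the same algorithm, without these steps. We use a single comparator, which stays still until its excess loss exceeds half of the learner's own average regret. It accounts for half of the dynamic regret, and its path-length is controlled by $C_T$ and $V_T$ at once. The proof is self-contained and gives explicit constants.

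## 1 INTRODUCTION

In online convex optimization, a learner picks a point $x_t$ of a convex set $\mathcal X\subseteq\mathbb R^d$ in each round $t=1,\dots,T$, and then pays $f_t(x_t)$ for a convex loss $f_t$. When the losses drift, a natural benchmark is the sequence of minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$. This leads to the *dynamic regret*

$$\mathbf{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

The drift is usually measured by the *path-length* [Zinkevich, 2003] or by the *temporal variability* [Besbes et al., 2015]:

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|.$$

The learner may also hold a prediction $M_t$ of the coming gradient $g_t=\nabla f_t(x_t)$ [Rakhlin and Sridharan, 2013]. The accumulated prediction error is

$$D_t=\sum_{s=1}^t\|g_s-M_s\|_*^2 .$$

Jadbabaie et al. [2015] adapted to all three quantities, at the cost of a non-convex program in every round. Zhang et al. [2020, Theorem 2] removed this cost. Their online ensemble queries one gradient per round and satisfies the *fully adaptive bound*

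$$\mathbf{Reg}_T^d\le O\Big(\sqrt{1+D_T}+\min\Big\{\sqrt{(1+D_T)(1+C_T)},\ (1+D_T)^{1/3}T^{1/3}V_T^{1/3}\Big\}\Big).\tag{1}$$

As in their paper, $O(\cdot)$ treats factors of $\log\log T$ as constants.

In this paper we give a simpler proof of (1). Earlier proofs use one comparator for $C_T$ and another for $V_T$, and tune the second against the bound they aim for. We build a single comparator from the regret that the learner actually incurred. Writing $\rho=\mathbf{Reg}_T^d$, the learner's regret against this comparator is at least $\rho/2$, and its path-length $P$ satisfies

$$P\le C_T\qquad\text{and}\qquad \rho P\lesssim TV_T .$$

The usual guarantee of an ensemble then reads $\rho^2\lesssim(1+D_T)(1+P)$. Substituting the first inequality gives the square root in (1). Multiplying by $\rho$ and substituting the second gives the cube root. We also prove the ensemble guarantee in full, so no regret bound is imported.

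## 2 RELATED WORK

We review the sources of our tools and the earlier proofs of (1).

### 2.1 STATIC REGRET

Optimistic mirror descent (OMD) and optimistic Hedge go back to Chiang et al. [2012] and Rakhlin and Sridharan [2013]. Our Lemma 1 is the standard stability step in their analysis (see also Orabona [2019]), written so that it applies to both. Learning rates computed from the errors seen so far follow Auer et al. [2002].

### 2.2 DYNAMIC REGRET

**Path-length Bound.** Zinkevich [2003] bounded the regret against an arbitrary comparator sequence through its path-length. Zhang et al. [2018] reached the optimal dependence by running Hedge over a geometric grid of step sizes. Optimistic versions are due to Zhang et al. [2020] and Zhao et al. [2024], and the latter already analyze both layers with one generic theorem. Yu and Zhao [2026] use such a guarantee as a black box to simplify gradient-variation bounds. Our Lemma 2 belongs to this line, and we claim no novelty for it.

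**Temporal Variability Bound.** Besbes et al. [2015] cut time into blocks of length $\Delta$ and showed that the best fixed points of the blocks lose at most $2\Delta V_T$ against the minimizers. Jadbabaie et al. [2015, Lemma 2] expressed a similar trade-off in terms of a path-length budget.

Partitions that depend on the losses are also well known. Chen et al. [2019, Lemma 5] bound the size of one greedy partition by both a switch count and a variation. Related segmentations appear in Cutkosky [2020], Suk and Kpotufe [2022] and Huang and Wang [2023]. Wang et al. [2026, Section 3.2] discuss a sequence that follows a comparator lazily, moving when their distance exceeds a tolerance. Our comparator is a construction of this kind. What we add is to measure the tolerance in excess loss and set it from the regret being bounded, which leaves nothing to tune.

**Adaptive Bound.** The simplest earlier route to (1) that we know is that of Zhao et al. [2024]. They turn the argument of Zhang et al. [2020] into a general conversion, from a bound against arbitrary comparators to bounds in $C_T$ and $V_T$. The conversion still relies on blocks, and on a case analysis forced by the requirement that $\Delta$ be an integer in $[1,T]$. Table 1 compares the three arguments.

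Table 1: Ingredients of the proofs of the fully adaptive bound.

| | comparators | parameter tuned for $V_T$ | case analysis |
|---|---|---|---|
| Zhang et al. [2020] | minimizers and a blockwise sequence | integer block length | three cases, treated twice |
| Zhao et al. [2024] | minimizers and a blockwise sequence | integer block length | on the block length |
| this paper | one lazy sequence | none | none |

## 3 THE PROPOSED ANALYSIS

We keep the assumptions of Zhang et al. [2020]. The set $\mathcal X$ is compact and convex, each $f_t$ attains its minimum, and $\|g_t\|_*,\|M_t\|_*\le G$ for some $G>0$. Subgradients may replace gradients. The regularizer $\mathcal R$ is differentiable and 1-strongly convex with respect to $\|\cdot\|$. For all $x,y,z\in\mathcal X$, its Bregman divergence satisfies

$$\mathcal D_{\mathcal R}(x,y)\le R^2,\qquad \mathcal D_{\mathcal R}(x,z)-\mathcal D_{\mathcal R}(y,z)\le\gamma\|x-y\|.\tag{2}$$

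Here $R$ is their $R_{\max}$, and like them we take $R\ge1$. By strong convexity, $\mathcal X$ has diameter at most $\sqrt2R$.

For a sequence $u=(u_1,\dots,u_T)$ in $\mathcal X$, write

$$\mathbf{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

The analysis answers two questions:

- How large can $\mathbf{Reg}_T(u)$ be for a given path-length?
- How short can the path of $u$ be if $\mathbf{Reg}_T(u)$ must be at least half of $\mathbf{Reg}_T^d$?

All proofs are in Appendix A.

### 3.1 DYNAMIC REGRET WITH NICENESS

**The Algorithm.** We recall Algorithms 1 and 2 of Zhang et al. [2020]. Let $\mathcal P=\{\eta_1,\dots,\eta_N\}$ be a pool of positive step sizes whose first $n$ elements are

$$\eta_i=\frac{2^{i-1}R}{\sqrt{1+4G^2T}},\qquad i\le n=\Big\lceil\tfrac12\log_2\big((1+\gamma T)(1+4G^2T)\big)\Big\rceil+1.\tag{3}$$

Their pool consists of this grid and a second one intended for $V_T$, so $N=O(\log T)$. Base learner $i$ starts from any $\widehat x_1^i\in\mathcal X$ and runs OMD on the shared gradients:

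$$x_t^i=\operatorname*{arg\,min}_{x\in\mathcal X}\ \eta_i\langle M_t,x\rangle+\mathcal D_{\mathcal R}(x,\widehat x_t^i),\qquad \widehat x_{t+1}^i=\operatorname*{arg\,min}_{x\in\mathcal X}\ \eta_i\langle g_t,x\rangle+\mathcal D_{\mathcal R}(x,\widehat x_t^i).\tag{4}$$

The master is optimistic Hedge on the losses $\ell_t^i=\langle g_t,x_t^i-x_t\rangle$. With $L_t=\sum_{s\le t}\ell_s$, it plays

$$x_t=\sum_{i=1}^Nw_t^ix_t^i,\qquad w_t^i\propto\exp\big(-\epsilon_t(L_{t-1}^i+\langle M_t,x_t^i\rangle)\big).\tag{5}$$

**The Learning Rate.** Put $m_t^i=\langle M_t,x_t^i-x_t\rangle$ and $D_T^\infty=\sum_t\|\ell_t-m_t\|_\infty^2$. We allow any positive nonincreasing rates $\epsilon_t$. They enter the analysis only through

$$E_T=\frac{\ln N}{\epsilon_T}+\frac12\sum_{t=1}^T\epsilon_t\|\ell_t-m_t\|_\infty^2 .$$

Two choices are of interest:

$$\epsilon_t\equiv\sqrt{\frac{2+\ln N}{D_T^\infty}}\qquad\text{or}\qquad\epsilon_t=\frac1R\sqrt{\frac{\ln N}{4G^2+D_{t-1}}}.\tag{6}$$

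The first is the one analyzed by Zhang et al. [2020], who suggest a doubling trick to implement it. The second can be computed online as it stands.

Both layers minimize a strongly convex function plus a predicted linear loss, so one inequality serves both.

**Lemma 1.** *Let $\psi$ be continuous and $(1/\eta)$-strongly convex with respect to a norm $\|\cdot\|$ on a compact convex set $\mathcal K$. Let $p$ minimize $\psi+\langle m,\cdot\rangle$ over $\mathcal K$. Then for every vector $g$,*

$$\langle g,p\rangle\le\min_{\mathcal K}\big(\psi+\langle g,\cdot\rangle\big)-\min_{\mathcal K}\psi+\frac\eta2\|g-m\|_*^2 .$$

Summing this inequality in each layer answers the first question.

**Lemma 2.** *The algorithm (3)–(5) satisfies, simultaneously for all sequences $u$ in $\mathcal X$,*

$$\mathbf{Reg}_T(u)\le E_T+2\sqrt{(1+D_T)\big(R^2+\gamma P(u)\big)}.$$

### 3.2 ONE COMPARATOR FOR BOTH REGULARITIES

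The next lemma answers the second question and is the source of the simplification. It uses neither the algorithm nor convexity.

**Lemma 3.** *For any decisions $x_1,\dots,x_T\in\mathcal X$, there is a sequence $u$ in $\mathcal X$ with*

$$\mathbf{Reg}_T^d\le2\,\mathbf{Reg}_T(u),\qquad P(u)\le C_T,\qquad \mathbf{Reg}_T^d\cdot P(u)\le4\sqrt2\,RTV_T .$$

The sequence stays where it is until its excess loss in the current round exceeds $\mathbf{Reg}_T^d/(2T)$. It then jumps to the current minimizer.

**Remark 1.** Defining $u$ through the learner's regret is not circular. The sequence is built after the game has ended, and Lemma 2 holds for all sequences at once.

### 3.3 FULLY ADAPTIVE BOUND

Inserting the comparator of Lemma 3 into Lemma 2 gives the main result.

**Theorem 1** (Theorem 2 of Zhang et al. [2020], with explicit constants). *The algorithm (3)–(5) satisfies*

$$\mathbf{Reg}_T^d\le2E_T+4R\sqrt{1+D_T}+4\min\Big\{\sqrt{\gamma(1+D_T)C_T},\ \big(\sqrt2\,\gamma R\,(1+D_T)TV_T\big)^{1/3}\Big\}.$$

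*For either choice in (6), we have $E_T\le3R\sqrt{(2+\ln N)(4G^2+D_T)}$. In particular, (1) holds whenever $N=O(\log T)$.*

**Remark 2.** Zhang et al. [2020] write the leading term as $\sqrt{1+D_T}$ in their abstract and introduction, and as $\sqrt{D_T}$ in their Theorem 2. The two differ by at most 1, and an additive constant has to be understood in the latter form. Indeed, a fixed linear loss with exact predictions has $D_T=V_T=0$, yet a poor starting point incurs positive regret. The factor $\sqrt{\ln N}$ multiplies only this leading term, as it does in their proof.

### 3.4 COMPARISON WITH PRECEDING WORK

The original proof establishes a path-length bound first. It then starts again for $V_T$, with a second step-size grid, a bound against blockwise comparators, and the estimate of Besbes et al. [2015]. The ideal block length may lie below, inside or above $[1,T]$, which gives three cases. One case leaves a term of order $V_T$, and a second pass through the cases removes it with the help of the path-length bound. The conversion of Zhao et al. [2024] needs no second grid, but it keeps the blocks, the cases and the appeal to the path-length bound.

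Lemma 3 replaces this whole part of the argument. A block length must be an integer between 1 and $T$, whereas any nonnegative real number is a valid tolerance. Hence nothing is rounded or clipped. Taking the tolerance proportional to the regret lets the left-hand side absorb the approximation error, so there is no trade-off to optimize either.

No strength is lost. The algorithm, the general norm and the assumptions are unchanged. The guarantee against arbitrary comparators, which Zhang et al. [2020] point out as an advantage of their method, is Lemma 2. A constant $u$ there gives static regret $O(\sqrt{1+D_T})$.

## 4 CONCLUSION

The two branches of the fully adaptive bound come from two estimates on the path-length of one lazy comparator. Setting its tolerance from the learner's own regret removes the block decomposition and the case analysis. Since Lemma 3 holds for arbitrary decisions, it can be combined with any guarantee that holds for all comparator sequences simultaneously.

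## A PROOF OF THEOREM 1

We prove the three lemmas and then combine them. Beyond elementary convexity, we use one textbook fact, which is equivalent to Pinsker's inequality: negative entropy is 1-strongly convex on the probability simplex with respect to $\|\cdot\|_1$.

**Proof of Lemma 1.** By strong convexity, the value of $\psi+\langle m,\cdot\rangle$ at any $x\in\mathcal K$ exceeds its minimum by at least $\|x-p\|^2/(2\eta)$. Adding $\langle g-m,x\rangle$ gives

$$\begin{aligned}\psi(x)+\langle g,x\rangle&\ge\psi(p)+\langle g,p\rangle+\langle g-m,x-p\rangle+\frac{\|x-p\|^2}{2\eta}\\&\ge\min_{\mathcal K}\psi+\langle g,p\rangle-\frac\eta2\|g-m\|_*^2 .\end{aligned}$$

Now minimize over $x$. □

**Proof of Lemma 2.** *Master.* On the simplex, let

$$H(w)=\ln N+\sum_iw^i\ln w^i\in[0,\ln N],\qquad\psi_t=\langle L_{t-1},\cdot\rangle+H/\epsilon_t,$$

with $\epsilon_{T+1}=\epsilon_T$. The weights $w_t$ minimize $\psi_t+\langle m_t,\cdot\rangle$, because $m_t^i-\langle M_t,x_t^i\rangle$ does not depend on $i$. Also $\psi_t+\langle\ell_t,\cdot\rangle\le\psi_{t+1}$, because the rates do not increase. Lemma 1 therefore gives

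$$0=\langle\ell_t,w_t\rangle\le\min\psi_{t+1}-\min\psi_t+\frac{\epsilon_t}2\|\ell_t-m_t\|_\infty^2 .$$

Sum over $t$. We have $\min\psi_1=0$, and evaluating at the $i$-th vertex shows $\min\psi_{T+1}\le L_T^i+(\ln N)/\epsilon_T$. So for every $i$,

$$\sum_{t=1}^T\langle g_t,x_t-x_t^i\rangle=-L_T^i\le E_T.\tag{7}$$

*Base learners.* Let $\psi=\mathcal D_{\mathcal R}(\cdot,\widehat x_t^i)/\eta_i$, whose minimum is 0. The function $F=\psi+\langle g_t,\cdot\rangle$ differs from $\mathcal R/\eta_i$ by an affine function and is minimized at $\widehat x_{t+1}^i$. First-order optimality thus gives $\min F\le F(u_t)-\mathcal D_{\mathcal R}(u_t,\widehat x_{t+1}^i)/\eta_i$. By Lemma 1,

$$\langle g_t,x_t^i-u_t\rangle\le\frac{\mathcal D_{\mathcal R}(u_t,\widehat x_t^i)-\mathcal D_{\mathcal R}(u_t,\widehat x_{t+1}^i)}{\eta_i}+\frac{\eta_i}2\|g_t-M_t\|_*^2 .$$

For $t\ge2$, (2) gives $\mathcal D_{\mathcal R}(u_t,\widehat x_t^i)\le\mathcal D_{\mathcal R}(u_{t-1},\widehat x_t^i)+\gamma\|u_t-u_{t-1}\|$. The sum then telescopes:

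$$\sum_{t=1}^T\langle g_t,x_t^i-u_t\rangle\le\frac{R^2+\gamma P(u)}{\eta_i}+\frac{\eta_i}2D_T.\tag{8}$$

*Choice of $i$.* Let $\eta_*=\sqrt{(R^2+\gamma P(u))/(1+D_T)}$. From $D_T\le4G^2T$, $P(u)\le\sqrt2RT$ and $R\ge1$, we get

$$\eta_1\le\eta_*\le\sqrt2R\sqrt{1+\gamma T}\le\sqrt2\,\eta_n .$$

Hence some $\eta_i$ equals $s\eta_*$ with $s\in[1/\sqrt2,\sqrt2]$. On this interval $1/s+s/2\le2$, so the right side of (8) is at most $2\sqrt{(1+D_T)(R^2+\gamma P(u))}$. Add (7) and (8), and use the convexity bound $\mathbf{Reg}_T(u)\le\sum_t\langle g_t,x_t-u_t\rangle$. □

**Proof of Lemma 3.** Let $h_t=f_t-f_t(x_t^*)$ be the excess loss, and let $\theta=\mathbf{Reg}_T^d/(2T)\ge0$. Set $u_1=x_1^*$ and, for $t\ge2$,

$$u_t=\begin{cases}u_{t-1}&\text{if }h_t(u_{t-1})\le\theta,\\ x_t^*&\text{otherwise (a jump).}\end{cases}$$

Then $h_t(u_t)\le\theta$ in every round. So $\mathbf{Reg}_T^d-\mathbf{Reg}_T(u)\le T\theta=\mathbf{Reg}_T^d/2$, which is the first claim.

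The successive positions of $u$ form a subsequence of $x_1^*,\dots,x_T^*$. The triangle inequality gives the second claim.

For the third, let $v_t=\sup_{\mathcal X}|f_t-f_{t-1}|$. From round $t-1$ to round $t$, the loss at any point and the minimum loss each change by at most $v_t$, so $h_t\le h_{t-1}+2v_t$. Suppose $u$ jumps in round $t$. Let $s$ be the round of the previous jump, or $s=1$ if there is none. Since $u_{t-1}=x_s^*$ and $h_s(x_s^*)=0$,

$$\theta<h_t(x_s^*)\le2(v_{s+1}+\dots+v_t).$$

These ranges of rounds are disjoint, so the number $K$ of jumps satisfies $K\theta\le2V_T$. Each jump has length at most $\sqrt2R$. Therefore $\mathbf{Reg}_T^d\cdot P(u)\le2T\theta\cdot\sqrt2RK\le4\sqrt2RTV_T$. □

**Combining the Lemmas.** Write $\rho=\mathbf{Reg}_T^d$ and $A=1+D_T$, and take $u$ from Lemma 3. By Lemma 2,

$$\rho\le2\,\mathbf{Reg}_T(u)\le2E_T+4R\sqrt A+4\sqrt{\gamma A\,P(u)}.$$

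Let $y=\max\{0,\ \rho-2E_T-4R\sqrt A\}$. Then $y\le\rho$ and $y^2\le16\gamma A\,P(u)$. The two estimates on $P(u)$ give

$$y^2\le16\gamma A\,C_T\qquad\text{and}\qquad y^3\le16\gamma A\,\rho P(u)\le64\sqrt2\,\gamma R\,A\,TV_T .$$

Taking roots proves the displayed inequality of Theorem 1.

**Evaluating $E_T$.** Since $\ell_t^i-m_t^i=\langle g_t-M_t,x_t^i-x_t\rangle$, we have $\|\ell_t-m_t\|_\infty^2\le2R^2(D_t-D_{t-1})$. For the first rate in (6),

$$E_T\le\tfrac32\sqrt{(2+\ln N)D_T^\infty}\le3R\sqrt{(2+\ln N)D_T}.$$

For the second rate,

$$E_T\le R\sqrt{\ln N}\,\Big(\sqrt{4G^2+D_T}+\sum_{t=1}^T\frac{D_t-D_{t-1}}{\sqrt{4G^2+D_{t-1}}}\Big)\le3R\sqrt{(4G^2+D_T)\ln N}.$$

The last step holds because $D_t\le4G^2+D_{t-1}$, so the $t$-th summand is at most $2(\sqrt{D_t}-\sqrt{D_{t-1}})$. This completes the proof of Theorem 1. □

**Remark 3.** Two implementation details of Zhang et al. [2020] affect only the term $E_T$.

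- Their pseudocode lets $x_1^i$ be arbitrary instead of computing it from $M_1$. This changes the first summand of (8) by at most $\sqrt2GR$, which can be added to $E_T$.
- If the master is restarted by the usual doubling trick on $D_T^\infty$, then (7) holds on each epoch. The epoch bounds form a geometric series with sum $O(\sqrt{(1+D_T)\ln N})$, which takes the place of $E_T$.
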